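# Divide or Draw Lots? A Short Proof That Focusing Is Optimal in an SIS Model with Tight Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A health authority allocates annual treatment budgets among $R\ge2$ noninteracting groups over a finite horizon. Costs are linear, each infection follows an increasing, strictly concave law of motion, and no budget ever exceeds the cost of treating all the sick in any one group. Anderson, Laxminarayan, and Salant showed by dynamic programming that it is then optimal to spend each budget on a single group. We derive their theorem from one chain of inequalities. If each budget is awarded whole by lottery, with the planned budget shares as the probabilities, expected infection rises in no group in any period. Some outcome of the lottery is therefore at least as good as the plan. We also give short proofs of their two companion results, on identical groups and on a tight wealth constraint.

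## 1 Introduction

An agency that cannot afford to treat everyone must decide whether to spread its money across the populations it serves or concentrate it. Anderson, Laxminarayan, and Salant (2010, 2012), henceforth ALS, study this choice in a discrete-time susceptible-infected-susceptible (SIS) model. Their groups do not infect one another, costs are linear, and next period's infections are an increasing, strictly concave function of this period's. Their main theorem says that when budgets are tight, it is optimal to give each period's entire budget to one group.

In this paper we prove that theorem by drawing lots. Suppose a plan gives one group 30 percent of this year's budget. Offer the group a 30 percent chance of the whole budget instead. Its expected treatment is unchanged, but its number of sick people becomes random, and under concave dynamics this randomness lowers the expected number of later infections. This is true of every group at once. The lottery thus does at least as well as the plan on average, and so one of its outcomes does at least as well.

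The difficulty that SIS dynamics pose for optimization is familiar. Goldman and Lightwood (2002) handle it for one population by comparing the paths that satisfy the necessary conditions. Rowthorn, Laxminarayan, and Gilligan (2009) argue, with the help of simulations, that the less infected of two regions should have priority. ALS obtain a proof by studying minimized cost functions. They establish existence and continuity with the theorems of Weierstrass and Berge, prove monotonicity by one backward induction and strict concavity on suitable rectangles by another, and finish with a quasiconcavity argument.

The closest method outside this literature comes from control theory. Rantzer and Bernhardsson (2014) observe that under convex, monotone dynamics the state is a convex function of the control sequence; see also Kircher and Zhang (2019, Theorem 1). With signs reversed, their observation offers a second route to the theorem. One shows that cost is concave in the plan, invokes the fact that a concave function on a polytope is minimized at a vertex, and identifies the vertices. Ruling out divided budgets then takes a further argument, because cost is not strictly concave in the plan.

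Our inequality rests on the same principle of composing increasing, concave maps. The idea of reading fractional allocations as probabilities is also borrowed: it is the randomized rounding of Raghavan and Thompson (1987), and it recalls the employment lotteries of Rogerson (1988). Epidemiologists know, too, that the mean of a stochastic SIS epidemic lies below its deterministic counterpart (Allen 2008).

Our contribution is to combine these ideas so that a single forward induction does all the work. The resulting inequality shows that an optimum exists and can be taken to be focused, and its equality case rules out divided budgets before the last decision period. We need no minimized cost function, continuity argument, or theorem on extreme points. The only tool is Jensen's inequality for finite averages.

Section 2 states the model and proves the main theorem for any number of groups. Section 3 determines which group to treat when groups differ only in initial infection. Section 4 replaces annual budgets with a wealth constraint, and section 5 concludes. References to the theorems of ALS use the numbering of their 2010 paper.

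## 2 The allocation problem

### 2.1 Assumptions

There are groups $i=1,\dots,R$ and periods $t=1,\dots,T$, with $T\ge2$. Group $i$ has $N^i$ members. In period $t$, $I^i_t$ of them are sick and $F^i_t$ are treated. Initial infections $I^i_1$ are given, and

$$I^i_{t+1}=\Gamma^i(I^i_t)-\alpha^iF^i_t, \tag{1}$$

where $\alpha^i>0$ and $\Gamma^i$ is strictly increasing and strictly concave on $[0,N^i]$. These conditions are implied by those of ALS. The leading example is the SIS function

$$\Gamma^i(I)=(1-\mu^i)I+\theta^i\frac{I}{N^i}(N^i-I), \tag{2}$$

with $\mu^i,\theta^i>0$ and $\mu^i+\theta^i\le1$.

A treatment in group $i$ costs $p^i>0$, and the budget in period $t$ is $M_t\ge0$. Treatment in period $T$ has no effect within the horizon, so we omit it. A *plan* $F$ is a choice of numbers $F^i_t\ge0$ such that

$$\sum_{i=1}^R p^iF^i_t\le M_t\qquad\text{for } t=1,\dots,T-1. \tag{3}$$

Like ALS, we assume that budgets are tight whatever the authority does.

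**Assumption 1.** *Under every plan, $M_t/p^i\le I^i_t\le N^i$ for all $i$ and $t$.*

Every plan then automatically meets the requirement $F^i_t\le I^i_t$ that only the sick be treated.

### 2.2 Minimizing social cost

Each sick person in group $i$ imposes a social cost $s^i>0$ per period, and the discount factor is $\delta\in(0,1)$. A plan is *optimal* if it minimizes

$$C(F)=\sum_{t=1}^T\sum_{i=1}^R\delta^{t-1}s^iI^i_t .$$

A plan *focuses* in period $t$ if $p^iF^i_t=M_t$ for some $i$. We call it *focused* if it focuses in every period $t\le T-1$. There are at most $R^{T-1}$ focused plans.

### 2.3 Three-period illustration

The mechanism can be seen exactly when $T=3$ and the dynamics are given by (2). Suppose a plan divides the first budget in shares $q^1,\dots,q^R$. Award that budget instead to group $i$ with probability $q^i$, leave second-period treatment alone, and write $\tilde I^i_t$ for the resulting infections. Then $\mathbb E\tilde I^i_2=I^i_2$. Since $\Gamma^i$ is quadratic,

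$$I^i_3-\mathbb E\tilde I^i_3=\frac{\theta^i}{N^i}\operatorname{Var}\tilde I^i_2=\frac{\theta^i}{N^i}\,q^i(1-q^i)\left(\frac{\alpha^iM_1}{p^i}\right)^2 .$$

Every group that was to receive some but not all of the money is strictly better off in expectation.

### 2.4 Any finite horizon

In general we replace this variance formula with Jensen's inequality: if $\Gamma$ is strictly concave on an interval and the random variable $X$ takes finitely many values there, then $\mathbb E\Gamma(X)\le\Gamma(\mathbb EX)$, with equality only if $X$ is nonrandom. This yields the main theorem of ALS (their Theorems 3 and 7).

**Theorem 1.** *Under assumption 1, some focused plan is optimal. Moreover, every optimal plan exhausts the budget in each period $t\le T-1$ and focuses in each period $t\le T-2$.*

*Proof.* Let $F$ be any plan. By (3), for each $t$ there are probabilities $q^1_t,\dots,q^R_t$ summing to one with $q^i_tM_t\ge p^iF^i_t$. Independently in each period, draw one group with these probabilities and give it the whole budget. This defines a random focused plan $\tilde F$ with $\mathbb E\tilde F^i_t\ge F^i_t$. Its infection levels $\tilde I^i_t$ lie in $[0,N^i]$ by assumption 1.

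We claim that $\mathbb E\tilde I^i_t\le I^i_t$ for all $i$ and $t$. The two sides agree at $t=1$. If the claim holds at $t\le T-1$, then Jensen's inequality and the monotonicity of $\Gamma^i$ give

$$\begin{aligned}
\mathbb E\tilde I^i_{t+1}&=\mathbb E\,\Gamma^i(\tilde I^i_t)-\alpha^i\,\mathbb E\tilde F^i_t\\
&\le\Gamma^i(\mathbb E\tilde I^i_t)-\alpha^i\,\mathbb E\tilde F^i_t\\
&\le\Gamma^i(I^i_t)-\alpha^iF^i_t=I^i_{t+1}.
\end{aligned}\tag{4}$$

This proves the claim, and hence $\mathbb E\,C(\tilde F)\le C(F)$. The cheapest of the finitely many focused plans therefore costs no more than $F$. Since $F$ was arbitrary, that plan is optimal.

Now suppose $F$ is itself optimal. Then $\mathbb E\,C(\tilde F)=C(F)$. All the weights in $C$ are positive, so both inequalities in (4) are equalities for every $i$ and every $t\le T-1$. Equality in the second gives $F^i_t=\mathbb E\tilde F^i_t$, so $F$ exhausts each budget. Equality in the first makes $\tilde I^i_t$ nonrandom for $t\le T-1$. By (1), $\tilde F^i_t$ is then nonrandom for $t\le T-2$, and so equals its mean $F^i_t$. Since $\tilde F$ focuses in those periods, so does $F$. $\square$

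The restriction to $t\le T-2$ in the last assertion cannot be removed. A dollar spent on group $i$ in period $T-1$ lowers cost by the constant $\delta^{T-1}s^i\alpha^i/p^i$. As ALS note, the last budget can therefore be divided without loss among groups that tie for the largest such value.

The theorem also describes the optimal policy rule. The problem that remains at any date, from any state the authority can reach, again satisfies assumption 1, so focusing is optimal there as well.

## 3 Which of $R\ge2$ identical groups to treat

For two groups with the same parameters, ALS show that it is optimal to treat the healthier one throughout (their Theorem 4). Counting the cases that a plan averts gives this result for any number of groups. As in their proof, we take budgets to be positive.

**Theorem 2.** *Suppose that assumption 1 holds, that every $M_t$ is positive, and that all groups share the same $N,\Gamma,\alpha,p$, and $s$. Let group 1 be one with the fewest sick people initially. Then it is optimal to give every budget to group 1, which under this plan has the fewest sick in every period. Conversely, every optimal plan gives all the budgets of periods $t\le T-2$ to a single group that starts with the fewest sick.*

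*Proof.* Let $U^i_t$ be the number of sick in group $i$ if it is never treated, and let $A_t$ be the number in group 1 if it receives every budget. Since $\Gamma$ is increasing, induction on (1) shows that under any plan

$$A_t\le I^i_t\le U^i_t\qquad\text{and}\qquad U^1_t\le U^i_t. \tag{5}$$

In particular, group 1 remains the healthiest under the proposed plan.

For $t\ge2$ we have $A_t<U^1_t$. Let $k_t>0$ be the slope of the chord of $\Gamma$ over $[A_t,U^1_t]$. The slope of a chord of a strictly concave function strictly falls when either endpoint moves to the right, so (5) implies

$$\Gamma(U^i_t)-\Gamma(I^i_t)\le k_t\,(U^i_t-I^i_t). \tag{6}$$

At $t=1$ both sides vanish, and we set $k_1=1$. Let $D_t=\sum_i(U^i_t-I^i_t)$ be the number of cases averted in period $t$. Summing (6) over groups and using (1) and (3), we obtain

$$D_{t+1}\le k_tD_t+\alpha M_t/p,\qquad D_1=0. \tag{7}$$

The proposed plan satisfies (7) with equality in every period. By induction it maximizes every $D_t$, so it minimizes total infection at every date and is optimal.

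For the converse, let $T\ge3$. Any optimal plan must also maximize every $D_t$, so it exhausts each budget and satisfies (6) with equality for $t\le T-1$. Let $j$ be a group that it treats in period 1. Then $I^j_{T-1}<U^j_{T-1}$, and equality in (6) forces the two chords to coincide: $U^j_{T-1}=U^1_{T-1}$ and $I^j_{T-1}=A_{T-1}$. Since $\Gamma$ is strictly increasing, the first equation gives $I^j_1=I^1_1$. The second then shows that group $j$ received each of the first $T-2$ budgets in full. $\square$

## 4 Extension to a wealth constraint

Return to groups with arbitrary parameters, and let the authority save and borrow against initial wealth $W>0$. A plan must now satisfy, in place of (3),

$$\sum_{t=1}^{T-1}\sum_{i=1}^R\delta^{t-1}p^iF^i_t\le W. \tag{8}$$

We adopt the tightness condition that ALS use for this case.

**Assumption 2.** *Under every plan satisfying (8), $\delta^{1-t}W/p^i\le I^i_t\le N^i$ for all $i$ and $t$.*

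ALS reach the next result (their Theorem 11) through three further backward inductions. Here it suffices to change the lottery.

**Theorem 3.** *Under the wealth constraint (8) and assumption 2, some optimal plan spends all wealth on one group in one period.*

*Proof.* Let $F$ be any plan. By (8), there are probabilities $q^i_t\ge\delta^{t-1}p^iF^i_t/W$ that sum to one over all pairs $(i,t)$ with $t\le T-1$. Draw one pair with these probabilities, treat $\delta^{1-t}W/p^i$ people in group $i$ in period $t$, and treat no one else. The resulting random plan satisfies $\mathbb E\tilde F^i_t\ge F^i_t$, and assumption 2 makes each of its outcomes admissible. The induction (4) made no use of independence across periods, so again $\mathbb E\,C(\tilde F)\le C(F)$. The cheapest of the $R(T-1)$ plans that spend everything on one pair is therefore optimal. $\square$

## 5 Conclusion

With tight budgets, linear costs, and increasing, concave dynamics, any plan can be replaced by a lottery over focused plans that is at least as good. The focusing theorem of ALS and its counterpart for a wealth constraint both follow from this comparison. The proof also shows why tightness matters: the winner of the lottery must have enough sick people to use the prize.

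The comparison has a bearing on fairness as well. Focusing can leave some groups with no treatment, and a lottery does not change that once it is drawn. Before the draw, however, inequality (4) holds for each group separately. Under these assumptions, no group expects more illness in any period from the lottery than from the divided budget it replaces.
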